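\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Asymptotic Trade-off between the Size and the Gain of Trapping Sets in Random Regular and Irregular LDPC Code Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear model of iterative decoding, a trapping set of a low-density parity-check (LDPC) code amplifies its internal messages at an exponential rate, which we call its {\em gain}. We determine how large a trapping set of a random code must be to have a given gain. We consider ensembles $(\lambda,\rho)$ with bounded degrees, in which all degrees are at least two and not all variable degrees are two. For fixed $0<\alpha<1$ and length $n\to\infty$, we prove that the largest gain of an elementary trapping set with at most $n^\alpha$ variable nodes converges in probability to the number $\gamma$ given by
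$$\frac1{\log\gamma}=\frac2{\log\sigma}+\frac{1-\alpha}{\alpha\log q}\:.$$
Here $q=\lambda'(1)\rho'(1)$, and $\sigma$ is a branching constant of the ensemble, equal to $d_v-1$ in the variable-regular case. The limit is the same if the number of independent cycles is bounded instead of the size. For unrestricted trapping sets the formula holds with $\sigma=q$, and in the biregular case no sequence of Tanner graphs with the same degrees has a smaller limit. The main tool is an inequality for the non-backtracking spectral radius of graphs whose subgraphs are all sparse.
\end{abstract}

\section{Introduction}

Iterative decoders of low-density parity-check (LDPC) codes often fail on particular sets of variable nodes, known as {\em trapping sets (TSs)}~\cite{Rich}. These are grouped into $(a,b)$ classes by their numbers of variable nodes and of unsatisfied check nodes. Members of one class need not be equally harmful. For {\em elementary TSs (ETSs)}, a finer measure comes from the linear state-space model of~\cite{Sun},~\cite{SZ},~\cite{BS}, in which the messages inside the set are multiplied by a fixed system matrix at each iteration. We call the spectral radius of this matrix the {\em gain} of the set. A larger gain means that errors reinforce each other faster. The gain has been used to compare small structures and to guide code design~\cite{Xiong},~\cite{Zhao}. For variable degree $d_v$, it is commonly estimated from the class as $d_v-1-b/a$; see~\cite{SZ},~\cite{BS}.

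Average numbers of trapping sets in random ensembles were studied by Milenkovic {\em et al.}~\cite{MSW}. Motivated by the unequal harmfulness within a class, Dehghan and Banihashemi~\cite{DB} then considered individual structures. They showed that, as the length $n$ grows, the average multiplicity of a fixed connected structure diverges if it has no cycle, is of constant order if it has one, and vanishes if it has more. These three cases are exactly those of gain zero, gain one and gain greater than one. Thus a typical long code has no amplifying structure of bounded size. This leads to the question of this paper: {\em how large must a trapping set of a random code be, and how many cycles must it have, for its gain to reach a given $\gamma>1$?}

The closest results that we know of are due to Hsieh {\em et al.}~\cite{HMMP}, who extend work of Kahale~\cite{Kah}. In our terms, they prove that every TS of size $o(n)$ in a near-Ramanujan $(d_v,d_c)$-regular graph has gain at most $\sqrt{(d_v-1)(d_c-1)}+o(1)$. This limit is the same for all sublinear sizes, and for ETSs in codes with $d_c>d_v$ it is weaker than the trivial bound $d_v-1$. They also extend the Moore bound of~\cite{AHL}, showing that a small graph with large gain has a short cycle and a short pair of connected cycles. We know of no result that determines the gain as a function of the size, even for regular ensembles.

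In this work, we answer the question for all ensembles $(\lambda,\rho)$ with bounded degrees, all degrees at least two, and $\lambda_2<1$. The answer involves two growth rates. One is the rate $q=\lambda'(1)\rho'(1)$ of the whole Tanner graph. The other is the rate $\sigma$ of the fastest growing tree that belongs to the category of TSs under study. For fixed $1<\gamma<\sqrt\sigma$, with probability tending to one, both the least size and the least number of independent cycles of a set with gain at least $\gamma$ are $n^{\alpha(\gamma)+o(1)}$, where
\begin{equation}\label{alpha}
\alpha(\gamma)=\Big[1+\Big(\frac1{\log\gamma}-\frac2{\log\sigma}\Big)\log q\Big]^{-1}.
\end{equation}
Table~\ref{tab1} summarizes this result. It follows that the estimate $d_v-1-b/a$ fails for large sets. For all {\em leafless ETSs (LETSs)} of size at most $n^\alpha$, with $0<\alpha<1$ fixed, the estimate tends to one, while the largest gain does not.

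\begin{table}[ht]
\centering
\caption{Least size of a trapping set with gain at least $\gamma$ in a typical code of length $n$}
\label{tab1}
\begin{tabular}{|l||c|c|c|}
\hline
TS type and ensemble & $\sigma$ & $1<\gamma<\sqrt\sigma$ & $\gamma>\sqrt\sigma$\\ \hline
ETS or LETS, variable-regular & $d_v-1$ & $n^{\alpha(\gamma)+o(1)}$ & $\Omega(n)$\\ \hline
ETS or LETS, irregular & $\sigma_2$ of (\ref{sigma}) & $n^{\alpha(\gamma)+o(1)}$ & $\geq n^{1-o(1)}$\\ \hline
Any TS, regular or irregular & $q$ & $n^{\alpha(\gamma)+o(1)}$ & $\geq n^{1-o(1)}$\\ \hline
\end{tabular}
\end{table}

We also ask whether a designed code can do better than a random one. For unrestricted TSs in biregular graphs, we prove that it asymptotically cannot, at any scale $n^\alpha$. For ETSs, we prove a weaker statement: variable-regular graphs with bounded degrees and girth tending to infinity always contain an ETS of size at most $n^\alpha$ and gain at least $(d_v-1)^{\alpha/2}-o(1)$.

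Several ingredients of the proofs are known. Entropy arguments for non-backtracking walks appear in~\cite{AHL}, and the walk that we use is due to Parry~\cite{Parry}. Orientations were used to bound adjacency eigenvalues in~\cite{Hayes}. The sparsity of small subgraphs of random graphs is a standard first-moment fact, see, e.g.,~\cite{ABLT}, which we need with its exact constant. Trees joined at their leaves were used to produce localized eigenvectors in~\cite{GS}. The main new step is Theorem~\ref{T1}. It shows that the time a walk spends branching and the time it spends on the long paths forced by sparsity are essentially disjoint, so that the two costs add.

Section~\ref{S2} contains the definitions. Section~\ref{S3} bounds the gain of an arbitrary structure. Section~\ref{S4} treats random ensembles, and Section~\ref{S5} treats individual Tanner graphs. The formulas are evaluated in Section~\ref{S6}, and Section~\ref{S7} concludes.

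\section{Definitions and notations}\label{S2}

Logarithms are natural unless a base is shown. The {\em excess} of a graph $H$ is $|E(H)|-|V(H)|$. Its {\em cycle rank}, or number of independent cycles, is the excess plus the number of components. We call $H$ {\em $L$-sparse} if every subgraph $H'$ has excess at most $|E(H')|/L$.

A walk is {\em non-backtracking (NB)} if it never traverses an edge and immediately returns along that edge. The NB matrix $B$ of $H$ is indexed by directed edges. It has $B(e,e')=1$ if $e'$ can follow $e$ in an NB walk, and $B(e,e')=0$ otherwise. Its spectral radius $r(H)$ is the exponential growth rate of the number of NB walks. It does not increase when we pass to a subgraph, and it depends only on the $2$-core of $H$.

Let $G$ be a Tanner graph with $n$ variable nodes. For a set $S$ of variable nodes, $G(S)$ consists of $S$, its neighbors $N(S)$, and the edges between them. The set is an $(a,b)$ TS if its {\em size} $|S|$ is $a$ and $G(S)$ has $b$ check nodes of odd degree. We call $S$ a {\em $c$-TS} if all check nodes of $G(S)$ have degree at most $c$. An ETS is a $2$-TS, and a LETS is an ETS in which each variable node has at least two neighbors of degree two. The cycle rank of $S$ is that of $G(S)$, and the {\em gain} of $S$ is
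$$\gamma(S)=r(G(S))^2.$$
The square appears because a message crosses two edges per iteration. For an ETS, $\gamma(S)$ is the spectral radius of the system matrix of~\cite{BS}. Indeed, up to transposition, that matrix is the NB matrix of the graph on $S$ whose edges are the degree-two check nodes.

Fix edge-perspective degree distributions $\lambda(x)=\sum_{i=2}^\Delta\lambda_ix^{i-1}$ and $\rho(x)=\sum_{i=2}^\Delta\rho_ix^{i-1}$ with $\lambda_2<1$, and put $q=\lambda'(1)\rho'(1)>1$. The {\em ensemble} $(\lambda,\rho)$ is the uniform distribution on the Tanner graphs with these distributions and no parallel edges. The length $n$ tends to infinity through values for which such graphs exist. We write $\eta=\Theta(n)$ for the number of edges, and ``a.a.s.'' for ``with probability tending to one.''

In the proofs we use the configuration model. A node of degree $i$ has $i$ {\em sockets}, and the variable sockets are paired with the check sockets uniformly at random. The pairs may be revealed one at a time, and a node is {\em fresh} while none of its sockets is paired. The probability of having no parallel edges is bounded away from zero~\cite{Jan}, so a.a.s.\ statements carry over to the ensemble.

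Finally, consider the random tree rooted at a variable node in which, independently, each variable node has $i-1$ check children with probability $\lambda_i$, and each check node has $i-1$ variable children with probability $\rho_i$. Generation $j$ consists of the variable nodes at depth $2j$. Fix $2\le c\le\Delta$. Let $W_j$ be the largest number of generation-$j$ nodes in a subtree that contains the root and keeps at most $c-1$ children of each check node. Extending an optimal subtree from each of its generation-$i$ nodes shows that $\E W_{i+j}\ge\E W_i\,\E W_j$. Hence we can define
\begin{equation}\label{sigma}
\sigma_c=\lim_{j\to\infty}(\E W_j)^{1/j}=\sup_{j\ge1}(\E W_j)^{1/j}.
\end{equation}
We have $1<\lambda'(1)\le\sigma_c\le\sigma_\Delta=q$. For variable-regular ensembles, $\sigma_2=d_v-1$. For $(d_v,d_c)$-regular ensembles and $c\le d_c$, $\sigma_c=(d_v-1)(c-1)$.

\section{Bounds on the Gain of an Arbitrary Structure}\label{S3}

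\subsection{Upper bound for sparse structures}

Let $h_2$ denote the binary entropy function.

\begin{theo}\label{T1}
Let $H$ be an $L$-sparse graph with cycle rank at most $k$, where $L\ge36$ and $k\ge1$. Let $A\ge1$ and $\beta>1$. Suppose that all degrees are at most $A$, and that for every $x\ge1$ at most $A\beta^x$ NB walks of length $x$ start at any node. Then
\begin{equation}\label{main}
\log r(H)\le\Big(\frac2{\log\beta}+\frac{L-3\sqrt L}{\log(2k)}\Big)^{-1}+\xi\:,
\end{equation}
where $\xi=h_2(\kappa)+\kappa\log(3A)$ and $\kappa=3/\sqrt L$.
\end{theo}

\begin{proof}
We may assume that $H$ is connected and that $r=r(H)>1$. We construct a random walk with entropy rate at least $\log r$ and describe it in two ways.

\noindent\underline{The walk:}
Take an irreducible diagonal block of $B$ with spectral radius $r$ and positive right eigenvector $y$. Consider the stationary Markov chain on this block with transition probabilities $B(e,e')y(e')/(ry(e))$. With probability $1/2$, replace the entire two-sided trajectory by its reversal. The result is a stationary random NB walk $(X_t)$. The transition probabilities telescope, so any given walk of length $t$ has probability $O(r^{-t})$. Hence
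\begin{equation}\label{ent}
\mathrm{Ent}(X_1,\ldots,X_t)\ge t\log r-O(1)\qquad\text{as }t\to\infty,
\end{equation}
where $\mathrm{Ent}$ is Shannon entropy. Let $w(e)$ be the probability that a given step uses the undirected edge $e$. These weights sum to one, and each direction of $e$ has probability $w(e)/2$.

\noindent\underline{Parent edges:}
Assign to every node $v$ an incident edge $p(v)$, with distinct nodes receiving distinct edges. This is possible because $H$ is connected and has a cycle. Among all such assignments, choose one of maximum total weight. Traversing $p(v)$ away from $v$ is an {\em up} step, and traversing it toward $v$ is a {\em down} step. Let $F$ be the set of unassigned edges, and call a step along one of them a {\em crossing}. Then $|F|\le k$. Put $\varphi=w(F)$.

An up step is determined by its initial node, and a down step by its final node. An up step never directly follows a down step, because it would backtrack.

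Suppose that $f\in F$ is incident with $v_0$, and that $v_0,\ldots,v_i$ are distinct nodes visited by successive up steps. Then
\begin{equation}\label{exch}
w(p(v_i))\ge w(f)\:.
\end{equation}
Otherwise, assigning $f$ to $v_0$ and $p(v_{l-1})$ to $v_l$ for $1\le l\le i$ would increase the total weight.

\noindent\underline{Trails:}
List $F$ as $f_1,f_2,\ldots$ in order of non-increasing weight, and process the edges in this order. From each end of $f_i$ in turn, move upward and claim the edges traversed, until the next edge is one that is already claimed. This produces edge-disjoint upward trails, two for each $f_i$, some possibly empty. Let $\ell_i$ be the total length of the two trails of $f_i$. By (\ref{exch}), each of their edges has weight at least $w(f_i)$.

The subgraph formed by $f_1,\ldots,f_i$ and their trails contains the parent edge of each of its nodes, and exactly $i$ other edges. Its excess is thus $i$, and sparsity gives $\sum_{l\le i}(\ell_l+1)\ge Li$. Summation by parts yields
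\begin{equation}\label{abel}
1\ge\sum_iw(f_i)(\ell_i+1)\ge L\varphi\:.
\end{equation}
Put $T=\lceil\sqrt L\,\rceil$. Remove the top $T$ edges of each trail, or the whole trail if it is shorter, and let $D$ be the set of trail edges that remain. By (\ref{abel}),
\begin{equation}\label{wD}
\varphi+w(D)\ge\sum_iw(f_i)(\ell_i+1-2T)\ge(L-3\sqrt L)\varphi\:.
\end{equation}
Call a down step {\em guided} if its edge is in $D$, and {\em free} otherwise.

If a down step uses a trail edge other than the top one, and the preceding step is also down, then the preceding step uses the next higher edge of the same trail. This has two consequences:
\begin{itemize}
\item[(i)] If two consecutive steps are guided, the first determines the second.
\item[(ii)] A maximal sequence of free steps that is followed by a guided step either has length at least $T$, or is not preceded by a down step.
\end{itemize}

\noindent\underline{Runs:}
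Each step has one of four types: crossing, up, guided or free. A step {\em starts a run} if it is a crossing, or if its type differs from that of the preceding step. We bound the probability of each way in which this can happen, using stationarity.
\begin{itemize}
\item A crossing has probability $\varphi$.
\item An up step that starts a run follows a crossing. This has probability at most $\varphi$.
\item Maximal sequences of down steps begin as often as they end, and each is followed by a crossing. So one begins with probability at most $\varphi$.
\item By (ii), a change from free to guided has probability at most $1/T+\varphi$.
\item Guided runs end as often as they begin. So a change from guided to free has probability at most $1/T+2\varphi$.
\end{itemize}
Since $\varphi\le1/L$ by (\ref{abel}), a step starts a run with probability at most $6/L+2/T\le\kappa\le1/2$. By Fano's inequality, the sequence of types of $X_1,\ldots,X_t$ has entropy at most $t(h_2(\kappa)+\kappa\log3)+O(1)$.

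\noindent\underline{First description:}
Specify the types and the initial node, and then the runs in order. A free run of length $x$ has at most $A\beta^x$ possibilities. Every other run is determined by its first step, using (i) for guided runs, and so has at most $A$ possibilities. A step is free with probability $(1-\varphi-w(D))/2$. Letting $t\to\infty$ in (\ref{ent}) and using (\ref{wD}), we obtain
\begin{equation}\label{d1}
\log r-\xi\le\tfrac12\big(1-(L-3\sqrt L)\varphi\big)\log\beta\:.
\end{equation}

\noindent\underline{Second description:}
Specify the types, the initial and final nodes, and the directed edge used by each crossing. A stretch without crossings consists of up steps followed by down steps. The former are determined by the beginning of the stretch and the latter by its end. So the whole walk is determined, and
\begin{equation}\label{d2}
\log r-\xi\le\varphi\log(2k)\:.
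\end{equation}
Multiply (\ref{d1}) by $2/\log\beta$ and (\ref{d2}) by $(L-3\sqrt L)/\log(2k)$, and add. The terms in $\varphi$ cancel, and (\ref{main}) follows.
\end{proof}

\subsection{Lower bound from parallel walks}

\begin{lem}\label{Lwalk}
Let $\ell\ge2$ and $K>4\ell^2$. Suppose that $H$ has $K$ distinct NB walks from a node $u$ to a node $v$, possibly equal to $u$, with lengths between $1$ and $\ell$. Then $r(H)^\ell\ge K/(4\ell^2)$.
\end{lem}

\begin{proof}
Keep at least $K/\ell$ walks of a common length. While more than a fraction $1-1/\ell$ of the current walks share their first edge, or share their last edge, keep only these walks and delete that step from each. The walks remain distinct and have common endpoints. The operation occurs at most $\ell$ times, so at least $(1-1/\ell)^\ell K/\ell\ge K/(4\ell)>1$ walks remain. Their common length $\ell'$ is therefore positive.

For each remaining walk, at least $K/(4\ell^2)$ of the others have a different last edge. The reversal of any of them can be appended without backtracking. The same holds at the other endpoint. Going back and forth gives $r(H)^{\ell'}\ge K/(4\ell^2)>1$, and $\ell'\le\ell$.
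\end{proof}

\section{Asymptotic Largest Gain of Trapping Sets in Regular and Irregular Ensembles}\label{S4}

In this section, $G$ is drawn from the ensemble $(\lambda,\rho)$ of Section~\ref{S2}.

\subsection{Sparsity and growth in random Tanner graphs}

The first two lemmas supply the hypotheses of Theorem~\ref{T1}. The third is used to construct sets with large gain.

\begin{lem}\label{Lsparse}
For every $0<\varepsilon<1$ there is $\delta>0$ with the following property. If $k_0=k_0(n)\to\infty$ and $k_0\le\delta n$, then a.a.s.\ every subgraph of $G$ with cycle rank at most $k_0$ is $L$-sparse, where $L=2(1-\varepsilon)\log_q(n/k_0)$.
\end{lem}

\begin{proof}
Take a subgraph that violates the sparsity inequality, repeatedly delete nodes of degree at most one, and pass to a component that still violates it. The result is connected and has minimum degree at least two. It has excess $k$ with $1\le k\le k_0$, and $\ell<kL$ edges. It consists of $v$ nodes of degree at least three, where $1\le v\le2k$, joined by $v+k$ paths, possibly closed.

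We count the sets of socket pairs that form such a graph. Fix $0<\tau<1$, and let $C$ denote constants depending only on $\tau$ and the ensemble.
\begin{itemize}
\item The $v$ nodes and their sockets in use can be chosen in at most $(Cn/v)^v$ ways.
\item These sockets can be matched as ends of paths in at most $(6k)^{v+k}$ ways.
\item The path lengths can be chosen in at most $\binom{\ell-1}{v+k-1}\le(1+\tau)^\ell\tau^{-3k}$ ways.
\item An internal variable node with an ordered pair of its sockets can be chosen in $\eta\lambda'(1)$ ways, and an internal check node in $\eta\rho'(1)$ ways. So a path of length $x$ can be filled in at most $\eta^{x-1}q^{x/2}$ ways.
\end{itemize}
For small $\delta$, we have $\ell\le2\delta n\log_q(1/\delta)$, and so $\ell$ given pairs occur with probability at most $(\eta-\ell)^{-\ell}\le((1+\tau)/\eta)^\ell$. Since $(k/v)^v\le e^k$, the expected number of subgraphs with given $k$, $v$ and $\ell$ is at most
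$$(Ck/n)^k\big((1+\tau)^2\sqrt q\,\big)^{kL}.$$
Choose $\tau$, depending only on $\varepsilon$ and $q$, so that $((1+\tau)^2\sqrt q)^L\le(n/k_0)^{1-\varepsilon/2}$. Then choose $\delta$ small enough that also $L\ge1$ and $CL(k_0/n)^{\varepsilon/2}\le1/2$. The sum over $k$, $v$ and $\ell$ is at most
$$\sum_{k\le k_0}2k^2L\Big(C\frac k{k_0}\Big(\frac{k_0}n\Big)^{\varepsilon/2}\Big)^k\le\frac2{k_0}\sum_{k\ge1}k^32^{-k},$$
which tends to zero.
\end{proof}

\begin{lem}\label{Lgrowth}
Fix $c$. There are numbers $A_n=\exp(O((\log\log n)^2))$ and $\beta_n=\sqrt{\sigma_c}+o(1)$ such that a.a.s., for every $c$-TS $S$ and every $x\ge1$, at most $A_n\beta_n^x$ NB walks of length $x$ in $G(S)$ start at any node.
\end{lem}

\begin{proof}
Write $\sigma=\sigma_c$, and put $m=\lceil2\log_\sigma\log n\rceil$, $A=6\Delta^{2m}$ and $J=\lceil(\log\log n)^2\rceil$.

\noindent\underline{The random tree:}
Let $p_j=\Pr(W_j>A\sigma^j)$. For $j\le m$, we have $p_j=0$. For $j>m$, $W_j$ is bounded by a sum of at most $\Delta^{2m}$ independent copies of $W_{j-m}$. Truncate each copy at $A\sigma^{j-m}$, and divide it by this number. By (\ref{sigma}), the resulting sum $Y$ of independent $[0,1]$-valued variables has mean at most $1/6$. The Chernoff bound $\Pr(Y\ge t)\le2^{-t}$, valid for $t\ge6\E Y$, gives $p_j\le\Delta^{2m}p_{j-m}+2^{-\sigma^m}$. Iterating,
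\begin{equation}\label{tail}
p_j\le\Delta^{2j}2^{-\log^2n}=n^{-\omega(1)}\qquad\text{for }j\le J.
\end{equation}

\noindent\underline{Neighborhoods in $G$:}
Fix a node $z$. Reveal, in breadth-first order, all edges incident with nodes at distance less than $2J$ from $z$. This takes $n^{o(1)}$ pairings. The probability that two of them land on previously discovered nodes is at most $n^{-2+o(1)}$. So a.a.s., for every $z$, the revealed graph is a breadth-first tree with at most one extra edge.

Whenever a socket fails to produce a new node, attach an artificial node with degree drawn from $\lambda$ or $\rho$. Continue with independent random trees below the artificial nodes and below depth $2J$. Given the past, each variable node other than $z$ then has degree $i$ with probability at most $(1+n^{-1+o(1)})\lambda_i$, and likewise for check nodes. The law of the completed tree is thus at most $1+o(1)$ times its law under independent degrees. By (\ref{tail}) and a union bound, a.a.s.\ the following holds for every $z$: the subtree below each non-root variable node of the breadth-first tree has $W_j\le A\sigma^j$ for all $j\le J$.

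Now let $S$ be any $c$-TS with $z$ in $G(S)$. From any node of the breadth-first tree, only $O(A\sigma^J)$ nodes can be reached by descending along edges of $G(S)$. A path from $z$ in the revealed graph uses the extra edge at most once. It therefore ends with a descent, possibly empty, from $z$, from an end of the extra edge, or from an ancestor of such an end. There are $O(J)$ such starting nodes. Hence $O(JA\sigma^J)$ nodes lie within distance $2J$ of $z$ in $G(S)$.

In a graph with at most one cycle, at most two NB walks of a given length join two given nodes. So, for some constant $C\geq 1$, at most $CJA\sigma^J$ NB walks of length $2J$ in $G(S)$ start at $z$. Define $\beta_n^{2J}=CJA\sigma^J$. As $\log A=o(J)$, we have $\beta_n\to\sqrt\sigma$. Cutting a walk into pieces of length $2J$ and a shorter remainder proves the lemma with $A_n=\Delta^{2J}$.
\end{proof}

\begin{lem}\label{Lexpl}
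Fix $c$, $1<\theta<\sigma_c$ and $\varepsilon>0$, and let $n^\varepsilon\le M\le n^{1-2\varepsilon}$. Suppose that at most $n^{1-\varepsilon}$ pairs have been revealed, and let $x$ be an unpaired socket of a check node $z$. By revealing $O(M\log n)$ more pairs, one finds, with conditional probability $1-o(1)$, a $c$-TS $R$ with the following properties:
\begin{itemize}
\item $G(R)$ is a tree that meets $z$ only through $x$, and all its other nodes were fresh;
\item at least $M$ check nodes other than $z$ are leaves of $G(R)$, have an unpaired socket, and lie within distance $2\log_\theta M$ of $z$ in $G(R)$.
\end{itemize}
The estimates are uniform over the revealed pairs.
\end{lem}

\begin{proof}
Choose $j$ and $\mu$ with $\E W_j>\mu>\theta^j$. A {\em step} at an unpaired check socket reveals the next $2j$ levels of nodes below it. The step fails, and stops, if a pairing lands on a node that is not fresh. Otherwise, regard the unpaired sockets at the bottom as generation $j$, and choose an optimal subtree as in the definition of $W_j$. Add its variable nodes to $R$, and call its bottom sockets the offspring of the step.

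The first round is a step at $x$. Each later round performs a step at every offspring of the previous round that is still unpaired. Stop when a round leaves at least $\Delta M$ unpaired offspring, or after $\lfloor(\log_\theta M)/j\rfloor$ rounds. This takes $O(M\log n)$ pairings, and in the first case $R$ has the required properties.

Only $O(n^{1-\varepsilon})$ nodes are not fresh at any time. Each step can thus be coupled with an independent copy of $W_j$, with conditional probability $O(n^{-\varepsilon})$ of failure or disagreement. Each such event costs $O(1)$ offspring, including those lost because another socket is used up.

With probability $1-o(1)$, the coupling is exact during the first $O(\log\log n)$ rounds. Since $W_j$ is bounded, is at least one, and has mean greater than one, the corresponding branching process reaches size $\log^2n$ in that many rounds with probability $1-o(1)$. Afterwards, by Azuma's inequality, a round that starts with $N\ge\log^2n$ sockets leaves at least $\mu N$ with probability $1-e^{-\Omega(N)}$. The number of rounds needed is therefore at most $\log_\mu M+O(\log\log n)$, which is within the allowed number for large $n$.
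\end{proof}

\subsection{Main result}

\begin{theo}\label{T2}
Fix $2\le c\le\Delta$ and $0<\alpha<1$, and define $\gamma_c(\alpha)$ by
\begin{equation}\label{law}
\frac1{\log\gamma_c(\alpha)}=\frac2{\log\sigma_c}+\frac{1-\alpha}{\alpha\log q}\:.
\end{equation}
In the ensemble $(\lambda,\rho)$, both of the following converge in probability to $\gamma_c(\alpha)$:
\begin{itemize}
\item[(a)] the largest gain of a $c$-TS of size at most $n^\alpha$;
\item[(b)] the largest gain of a $c$-TS, of any size, with cycle rank at most $n^\alpha$.
\end{itemize}
For $c=2$, the same holds if only LETSs are considered.
\end{theo}

\begin{proof}
\underline{Upper bound:}
In both cases the cycle rank is at most $k_0=\Delta n^\alpha$. Apply Theorem~\ref{T1} to $G(S)$, with $L$ from Lemma~\ref{Lsparse} and with $A_n$ and $\beta_n$ from Lemma~\ref{Lgrowth}. Since $L=\Theta(\log n)$, we have $\xi=O((\log\log n)^2/\sqrt{\log n})=o(1)$. Thus a.a.s., for all the sets in question,
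$$\log\gamma(S)\le2\Big(\frac4{\log\sigma_c}+\frac{2(1-\varepsilon)(1-\alpha)}{\alpha\log q}\Big)^{-1}+o(1)\:.$$
As $\varepsilon$ is arbitrary, this is the required bound.

\noindent\underline{Lower bound:}
We grow a tree and then join many pairs of its leaves by paths. Fix $1<\theta<\sigma_c$, $1<\theta'<q$, and $\varepsilon>0$ with $4\varepsilon<\min\{\alpha,1-\alpha\}$. Put
$$M=\lceil n^\alpha\rceil,\qquad M'=\lceil n^{1-\alpha+\varepsilon}\rceil,\qquad K=\lceil n^{\alpha-3\varepsilon}\rceil.$$
The procedure below reveals $O((M+KM')\log n)=o(n^{1-\varepsilon})$ pairs in all, so Lemma~\ref{Lexpl} applies throughout.

First apply the lemma with parameters $c$, $\theta$ and $M$ at a socket of some check node $z$. We a.a.s.\ obtain a tree $G(R)$. Mark one unpaired socket on each of $M$ leaves provided by the lemma, and call these sockets {\em targets}. Then perform $K$ trials, halting if the number of unpaired targets ever falls below $M/2$.

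A trial takes an unpaired target and applies the lemma there, with $\Delta$, $\theta'$ and $M'$ in place of $c$, $\theta$ and $M$. If this succeeds, we obtain $M'$ unpaired sockets on leaves of a new tree. For each of them in turn, if it is still unpaired, pair it and then pair the remaining sockets of the variable node reached. Such an attempt {\em succeeds} if that node was fresh, one of its remaining sockets lands on a target, and the others land on distinct fresh check nodes. The trial ends at the first success. Of the new tree, we retain only the variable nodes on the resulting path between the two targets.

At least $M'/\Delta$ attempts are available. Until the procedure halts, each succeeds with conditional probability $\Omega(M/n)$. Since $MM'/n\ge n^\varepsilon$, the probability that a given trial fails before any halt is $o(1)$. Besides the $K=o(M)$ starting targets, each pairing uses up a target with probability $O(M/n)$, so the expected number of targets used is $o(M)$. By Markov's inequality, a.a.s.\ the procedure does not halt and at least $K/2$ trials succeed.

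The set $R$ together with all retained variable nodes is a $c$-TS. Indeed, a check node of $G(R)$ can gain a neighbor only through its single target, and in that case it had degree one. Any other check node adjacent to a retained node was fresh at the start of that node's trial. It has at most two neighbors on the retained path, and none on the other paths.

Each successful trial gives an NB walk that descends from $z$ in $G(R)$, follows the retained path, and climbs back to $z$. These walks are distinct, and their lengths are at most
$$\ell=4\log_\theta M+2\log_{\theta'}M'+2\:.$$
The variable nodes on them form a $c$-TS $S$ whose size and cycle rank are $O(K\ell)=o(n^\alpha)$. By Lemma~\ref{Lwalk},
$$\log\gamma(S)\ge\frac2\ell\log\frac K{8\ell^2}=\frac{\alpha-3\varepsilon}{2\alpha/\log\theta+(1-\alpha+\varepsilon)/\log\theta'}+o(1)\:.$$
Letting $\varepsilon\to0$, $\theta\to\sigma_c$ and $\theta'\to q$ gives (\ref{law}).

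Finally, let $c=2$. Repeatedly delete variable nodes that have fewer than two neighbors of degree two. This does not change the $2$-core of $G(S)$, so it leaves a LETS with the same gain.
\end{proof}

\subsection{Consequences for different categories of trapping sets}

The function $\gamma_c(\alpha)$ increases continuously from $1$ to $\sqrt{\sigma_c}$, and its inverse is (\ref{alpha}) with $\sigma=\sigma_c$. Theorem~\ref{T2} therefore has the following form.

\begin{cor}\label{C1}
Fix $1<\gamma<\sqrt{\sigma_c}$. A.a.s., the least size and the least cycle rank of a $c$-TS with gain at least $\gamma$ are both $n^{\alpha(\gamma)+o(1)}$. For $c=2$, the same holds for LETSs. For $\gamma\ge\sqrt{\sigma_c}$, a.a.s.\ every $c$-TS with gain at least $\gamma$ has size at least $n^{1-o(1)}$.
\end{cor}

If all variable degrees are two or three, LETSs coincide with elementary absorbing sets~\cite{DB}, so the result also covers that category. For variable-regular ensembles, we can say more.

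\begin{cor}\label{C2}
Consider a variable-regular ensemble with $d_v\ge3$.
\begin{itemize}
\item[(a)] Fix $1<\gamma<\sqrt{d_v-1}$. A.a.s., every connected $(a,b)$ ETS with gain at least $\gamma$ satisfies $a(d_v-2)-b\ge n^{\alpha(\gamma)-o(1)}$.
\item[(b)] Fix $0<\alpha<1$. A.a.s., every $(a,b)$ LETS with $a\le n^\alpha$ satisfies $d_v-1-b/a=1+O(1/\log n)$, although the largest gain of such a set tends to $\gamma_2(\alpha)>1$.
\item[(c)] Fix $\gamma>\sqrt{d_v-1}$. A.a.s., every ETS with gain at least $\gamma$ has size $\Omega(n)$.
\end{itemize}
\end{cor}

\begin{proof}
An $(a,b)$ ETS has $ad_v$ edges and $a+(ad_v+b)/2$ nodes, so its excess is $(a(d_v-2)-b)/2$, as observed in~\cite{DB}. Part (a) now follows from Corollary~\ref{C1}. In (b), the excess is non-negative because the set is leafless, and it is $O(a/\log n)$ by Lemma~\ref{Lsparse}.

For (c), every ETS satisfies the growth hypothesis of Theorem~\ref{T1} with $A=\Delta$ and $\beta=\sqrt{d_v-1}$. Apply Lemma~\ref{Lsparse} with $\varepsilon=1/2$ and $k_0=\delta n$. By (\ref{main}), a.a.s.\ all ETSs with cycle rank at most $\delta n$ have gain at most $e^{2\xi}\sqrt{d_v-1}$. This is less than $\gamma$ when $\delta$ is small, because $L$ is then large.
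\end{proof}

\section{Unavoidable Gain in Individual Tanner Graphs}\label{S5}

\subsection{Biregular graphs}

For unrestricted TSs, (\ref{law}) reduces to $\gamma_\Delta(\alpha)=q^{\alpha/(1+\alpha)}$. Together with the next theorem, this shows that random biregular graphs are asymptotically optimal at every scale $n^\alpha$.

\begin{theo}\label{T3}
Fix $d_v\ge3$, $d_c\ge2$ and $0<\alpha<1$, and put $q=(d_v-1)(d_c-1)$. Every $(d_v,d_c)$-regular Tanner graph with $n$ variable nodes has a TS of size at most $n^\alpha$ and gain at least $q^{\alpha/(1+\alpha)}-o(1)$.
\end{theo}

\begin{proof}
Put $K=\lfloor n^\alpha/\log^2n\rfloor$ and $j=\lceil\log_q(Kn)\rceil$. At least $q^j\ge Kn$ NB walks of length $2j$ start at any variable node, so some $K$ of them end at the same variable node. These $K$ walks contain at most $K(j+1)\le n^\alpha$ variable nodes. By Lemma~\ref{Lwalk}, the gain of this set is at least $(K/(16j^2))^{1/j}$, which tends to $q^{\alpha/(1+\alpha)}$.
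\end{proof}

\subsection{Variable-regular graphs of large girth}

\begin{theo}\label{T4}
Fix $d_v\ge3$, $\Delta$ and $0<\alpha<1$. Consider any sequence of Tanner graphs with variable degree $d_v$, check degrees between $2$ and $\Delta$, and girth tending to infinity. These graphs contain ETSs of size at most $n^\alpha$ and gain at least $(d_v-1)^{\alpha/2}-o(1)$.
\end{theo}

\begin{proof}
Fix $\varepsilon>0$ with $\theta=(1-\varepsilon)(d_v-1)>1$. Starting from a variable node $u$, we grow an ETS $R$ such that $G(R)$ is a tree. The neighbors of $u$ are the check nodes of level $0$. For each check node $y$ of level $i$ in turn, pick a neighbor $x$ other than its parent. If $y$ is the only neighbor of $x$ in the current $N(R)$, add $x$ to $R$ and give its other neighbors level $i+1$. Otherwise, call $y$ {\em blocked} and $x$ its {\em witness}. A witness never belongs to $R$.

Let $N_i$ be the number of check nodes of level $i$. Stop after the first level $i$ in which more than $\varepsilon N_i$ are blocked. For $l<i$ we have $N_{l+1}\ge\theta N_l$, so such a level exists and $\theta^i\le N_i\le d_vn$. A witness $x$ of a level-$i$ node $y$ has a second neighbor $y'$ in $N(R)$. It thus gives an NB walk of length at most $4i+6$, which descends from $u$ to $y$, passes through $x$, and climbs from $y'$ to $u$. In particular $i\to\infty$, because the girth tends to infinity.

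Level $i$ has more than $\varepsilon N_i/d_v$ distinct witnesses, and only $O(\theta^{-h}N_i)$ check nodes have level at most $i-h$. Choose a constant $h$ so large that at least half of these witnesses have no neighbor of level at most $i-h$. Since degrees are bounded, we can select $\Omega(N_i)$ such witnesses at pairwise distances greater than $2h+2$. Keep as many as possible, but at most $n^\alpha/(4i+6)$. The number kept is $K=\Omega(\theta^{\alpha i}/i)$. Let $S$ be the set of variable nodes on their walks, one walk for each. Then $|S|\le n^\alpha$.

Suppose that a check node $z$ has three neighbors in $S$. These must be a kept witness $x$, the parent of $z$, and the child of $z$. The child lies on the walk of a kept witness $x'$, so $z$ is a proper ancestor of a neighbor $z'$ of $x'$. Both $z$ and $z'$ have levels in $(i-h,i+1]$, so their distance in the tree is at most $2h$. If $x\ne x'$, this contradicts the separation of the witnesses. If $x=x'$, it gives a cycle of length at most $2h+2$, which is eventually impossible. Hence $S$ is an ETS.

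By Lemma~\ref{Lwalk},
$$\log\gamma(S)\ge\frac1{2i+3}\log\frac K{4(4i+6)^2}\ge\frac\alpha2\log\theta-o(1)\:.$$
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Numerical results}\label{S6}

Table~\ref{tab2} evaluates (\ref{law}) for the three ensembles used in the experiments of~\cite{DB}. The irregular one has $\lambda(x)=\frac37x^2+\frac47x^3$ and $\rho(x)=x^6$, so that $q=108/7$. For this ensemble, letting each check node keep a child of degree four whenever it has one shows that $3-(3/7)^6\le\sigma_2\le3$. These bounds determine the entries to the precision shown.

\begin{table}[ht]
\centering
\caption{Limit of the largest gain among trapping sets of size at most $n^\alpha$}
\label{tab2}
\begin{tabular}{|l|l||c|c|c|c|}
\hline
Ensemble & TS type & $\alpha=1/4$ & $\alpha=1/2$ & $\alpha=3/4$ & $\alpha\to1$\\ \hline\hline
$(3,6)$-regular & ETS & 1.27 & 1.35 & 1.39 & 1.41\\
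 & any TS & 1.58 & 2.15 & 2.68 & 3.16\\ \hline
$(4,8)$-regular & ETS & 1.43 & 1.59 & 1.68 & 1.73\\
 & any TS & 1.84 & 2.76 & 3.69 & 4.58\\ \hline
Irregular & ETS & 1.41 & 1.58 & 1.67 & 1.73\\
 & any TS & 1.73 & 2.49 & 3.23 & 3.93\\ \hline
\end{tabular}
\end{table}

As an illustration, suppose that the messages in the linear model are scaled by a factor $s<1$ at each iteration. The model of an ETS $S$ is then asymptotically stable exactly when $s\gamma(S)<1$. In a typical $(3,6)$-regular code with $s=3/4$, the smallest ETS that violates this condition has size $n^{\alpha+o(1)}$ with $\alpha\approx0.424$. For $s<1/\sqrt2$, any such set has linear size.

These values are limits and not simulation results. The error terms in our proofs decay slowly, and we make no claim about accuracy at practical block lengths. The gain also describes only the linearized dynamics, so a large gain does not by itself imply a large probability of decoding failure.

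\section{Conclusion}\label{S7}

We determined, up to a factor $n^{o(1)}$, the least size and the least number of independent cycles with which a trapping set of a random bounded-degree LDPC code attains a given gain $1<\gamma<\sqrt{\sigma_c}$. The result covers regular and irregular ensembles, and elementary, leafless elementary and unrestricted trapping sets. The optimum is attained by a tree whose leaves are joined by long paths. The tree must respect the limit on check degrees and grows at the rate $\sigma_c$. The paths can be found anywhere in the Tanner graph, and their length is governed by $q$. These two parts give the two terms of (\ref{law}).

For unrestricted trapping sets, no biregular construction improves asymptotically on the random ensemble. For elementary trapping sets, Theorem~\ref{T4} agrees with the random value only in the limits $\alpha\to0$ and $\alpha\to1$. Whether a designed code can improve on (\ref{law}) for $c=2$ and intermediate $\alpha$ remains open.

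\end{document}
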